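\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}

\title{Optimal CUR Matrix Decomposition and Nystr\"om Approximation\\ from the Intersection Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CUR decomposition represents a matrix $A$ by $c$ of its columns $C$, $r$ of its rows $R$, and a small middle factor $U$. Wang and Zhang (2013) came within a factor $1+\eps$ of the best rank-$k$ Frobenius error with $c=O(k/\eps)$ and $r=O(k/\eps^2)$. Boutsidis and Woodruff later obtained the optimal order $c,r=O(k/\eps)$. Both compute $U$ from the whole of $A$. When $U$ is instead obtained by inverting the intersection $W$ of $C$ and $R$, the best known bound has remained $r=O(k/\eps^2)$.

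We show that the intersection is enough. For every matrix, a deterministic algorithm selects $O(k/\eps)$ rescaled columns and rows for which $U=(W_{2k})^\dagger$, the pseudoinverse of the rank-$2k$ truncation of $W$, has relative error $1+\eps$. A middle factor of rank $k$ with the same guarantee can be computed from $C$ and $R$. We also obtain a Nystr\"om-type approximation with $c=O(k/\eps)$ columns whose middle factor costs $O(c^3)$ time, and bounds of optimal order in every Schatten $p$-norm with $2\le p<\infty$. Finally, we prove that the untruncated choice $U=W^\dagger$ needs $\Omega(k/\eps^2)$ columns or rows, however they are selected and rescaled.
\end{abstract}

\section{Introduction}

The truncated singular value decomposition (SVD) gives the most accurate low-rank approximation of a data matrix. Its factors, however, are dense even for sparse data, and each of them mixes all the samples or all the features. Approximations built from actual columns and rows avoid both problems. The questions are then how many columns and rows must be kept, and what else must be known about the matrix in order to combine them.

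\subsection{Matrix Column Selection}

Let $A\in\RB^{m\times n}$, and let $A_k$ be a best rank-$k$ approximation to it. We say that $\tilde A$ has \emph{relative error} $1+\eps$ if
\[
\|A-\tilde A\|_F^2\le(1+\eps)\|A-A_k\|_F^2 .
\]
Column selection takes $\tilde A=CC^\dagger A$, where $C$ consists of $c$ columns of $A$. Here $c=\Theta(k/\eps)$ is necessary and sufficient (Boutsidis et al., 2014; Guruswami and Sinop, 2012). The coefficient matrix $C^\dagger A$ is in general dense and depends on all of $A$.

\subsection{The CUR Matrix Decomposition}

A CUR decomposition also selects $r$ rows $R$ and takes $\tilde A=CUR$. There are two standard ways to choose the middle factor $U$.

The first is to project $A$ on the selected columns and rows, as in $U=C^\dagger AR^\dagger$. With this choice, the adaptive sampling theorem of Wang and Zhang (2013) gives $c=O(k/\eps)$ and $r=O(k/\eps^2)$. Boutsidis and Woodruff (2017) reached $c,r=O(k/\eps)$ and $\rank(U)=k$, and showed that these orders are optimal. See Epperly et al.\ (2026) for a recent survey.

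The second is to invert the $r\times c$ \emph{intersection} $W$ of $C$ and $R$, possibly after rescaling or truncating it. This is the pseudoskeleton, or cross, approximation of Goreinov et al.\ (1997). The approximation is then determined by the selected entries and the scaling factors, and the cost of $U$ does not depend on $m$ or $n$. Its known guarantees are weaker. With $k$ columns and rows, the squared error is within a factor $(k+1)^2$ of optimal (Zamarashkin and Osinsky, 2018), and oversampling the rows lowers this towards $k+1$ (de Hoog and Hegland, 2025). Drineas et al.\ (2008) obtained relative error $1+\eps$ with $U=W^\dagger$ and a number of rows growing like $\eps^{-4}$. The best bound we know for a middle factor computed from $W$ is $r=O(k/\eps^2)$; see Section~\ref{sec:prevcross}.

\subsection{The Nystr\"om Methods}

The same choice arises for an $m\times m$ symmetric positive semidefinite (SPSD) matrix.
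\begin{itemize}
\item \textbf{The standard Nystr\"om method} uses $CW^\dagger C^T$, where $W$ is the principal submatrix on the selected indices. Its middle factor costs $O(c^3)$ time. Wang and Zhang (2013) proved that a relative-error bound forces $c$ to grow like $\sqrt m$.
\item \textbf{The modified Nystr\"om method} uses the middle factor $C^\dagger A(C^\dagger)^T$. It needs only $O(k/\eps)$ columns (Wang, Luo and Zhang, 2016), but this factor costs $O(m^2c)$ time. The faster variant of Wang, Zhang and Zhang (2016) still reads an additional submatrix whose size grows with $m$.
\end{itemize}

\subsection{Contributions and Outline}

Our main technical result is Theorem~\ref{thm:main}. Like the adaptive sampling theorem, it bounds the combined error of selecting columns and rows. It applies to the truncated pseudoinverses of $W$, is deterministic, and covers both the spectral and the Frobenius norm.

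From it we derive a CUR algorithm with $c,r=O(k/\eps)$ and $U=(W_{2k})^\dagger$ (Theorem~\ref{thm:cur}). A refinement attains all three parameters of Boutsidis and Woodruff, including the rank $k$, with $U$ computed from $C$ and $R$ (Theorem~\ref{thm:rankk}). Table~\ref{tab:comparison} gives the comparison. We also treat the Schatten norms (Theorem~\ref{thm:schatten}) and symmetric matrices (Theorem~\ref{thm:nystrom}).

Finally, we prove lower bounds. Theorem~\ref{thm:lower} shows that no selection algorithm can improve the order $k/\eps^2$ while $U$ is a generalized inverse of $W$. Theorem~\ref{thm:lowerp} shows that our sample sizes have optimal order for any middle factor.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\hline
 & columns $c$ & rows $r$ & $\rank(U)\le$ & $U$ computed from\\
\hline
Wang and Zhang (2013) & $O(k/\eps)$ & $O(k/\eps^2)$ & $c$ & $A$\\
Boutsidis and Woodruff (2017) & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $A$\\
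Drineas et al.\ (2008) & $O(k\eps^{-2}\log k)$ & $O(c\eps^{-2}\log c)$ & $c$ & $W$\\
Known tools (Section~\ref{sec:prevcross}) & $O(k/\eps)$ & $O(k/\eps^2)$ & $c$ & $W$\\
Theorem~\ref{thm:cur} & $O(k/\eps)$ & $O(k/\eps)$ & $2k$ & $W$\\
Theorem~\ref{thm:rankk} & $O(k/\eps)$ & $O(k/\eps)$ & $k$ & $C$ and $R$\\
\hline
\end{tabular}
\caption{CUR decompositions with relative error $1+\eps$. In the last four lines the selected columns or rows are rescaled.}
\label{tab:comparison}
\end{table}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:previous} states the earlier results that we use or compare with. Section~\ref{sec:main} presents our results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Notation}\label{sec:notation}

We write $\sigma_i(X)$ for the $i$-th largest singular value of $X$, which is zero for $i>\rank(X)$. The matrix $X_\ell$ is a rank-$\ell$ truncated SVD of $X$, with ties broken arbitrarily, and $X_\ell=X$ if $\ell\ge\rank(X)$. The Moore--Penrose inverse is $X^\dagger$, and $\nnz(X)$ counts the nonzero entries. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and $\|X\|_{S_p}^p=\sum_i\sigma_i^p(X)$. Vector norms are Euclidean, $\langle X,Y\rangle=\tr(X^TY)$, and $\preceq$ is the semidefinite order.

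A \emph{sampling matrix} is a matrix whose columns are positive multiples of distinct coordinate vectors. Sampling matrices $S\in\RB^{n\times c}$ and $T\in\RB^{m\times r}$ define
\[
C=AS,\qquad R=T^TA,\qquad W=T^TAS .
\]
For $\lambda\ge0$, the \emph{effective dimension} of $A$ is $d_\lambda(A)=\sum_{i\le\rank(A)}\sigma_i^2(A)/(\sigma_i^2(A)+\lambda)$. For $\lambda>0$ it satisfies
\begin{equation}\label{eq:dim}
d_\lambda(A)\le k+\|A-A_k\|_F^2/\lambda .
\end{equation}

Throughout, $0<\eps\le1$ and $1\le k<\rank(A)$. (If $\rank(A)\le k$, a largest nonsingular submatrix $W$ gives $A=CW^{-1}R$.) Running times count arithmetic operations, with the usual convention that an SVD is computed exactly.

\section{Previous Work}\label{sec:previous}

Sections~\ref{sec:prevada} and~\ref{sec:prevcross} describe the two bounds that we improve. Section~\ref{sec:prevsparse} states the selection tools that we use.

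\subsection{The Adaptive Sampling Theorem}\label{sec:prevada}

Wang and Zhang extended a bound of Deshpande et al.\ (2006) to simultaneous projection on columns and rows.

\begin{lemma}[Adaptive Sampling; Wang and Zhang, 2013]\label{lem:wz}
Suppose $\rank(C)=\rank(CC^\dagger A)=\rho$. Let $R_1$ consist of rows of $A$, and put $B=A-AR_1^\dagger R_1$. Form $R$ by appending $r_2$ rows of $A$, drawn independently with probabilities proportional to the squared row norms of $B$. Then
\[
\EB\|A-CC^\dagger AR^\dagger R\|_F^2\le\|A-CC^\dagger A\|_F^2+\frac{\rho}{r_2}\|B\|_F^2 .
\]
\end{lemma}

With $\rho$ of order $k/\eps$, this asks for $r_2$ of order $k/\eps^2$. Boutsidis and Woodruff (2017) save a factor $1/\eps$ by applying the bound to a good $k$-dimensional subspace of $\range(C)$. They use $A$ to find that subspace and to form $U$.

\subsection{Previous Work on Inverting the Intersection}\label{sec:prevcross}

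The matrix $W^\dagger R$ solves the least-squares problem $\min_X\|T^T(CX-A)\|_F$. The following result on such problems is Theorem~1.1 of Chen and Price (2019), applied to each column of $A$.

\begin{lemma}[Sampled Least Squares]\label{lem:cp}
Given $G\in\RB^{m\times g}$, a randomized algorithm that sees only $G$ returns a sampling matrix $T$ with $O(g/\eps)$ columns such that, for every fixed $A$,
\[
\EB\|A-G(T^TG)^\dagger T^TA\|_F^2\le(1+\eps)\|A-GG^\dagger A\|_F^2 .
\]
\end{lemma}

Taking for $G$ the $O(k/\eps)$ columns selected by Boutsidis et al.\ (2014) gives a relative-error bound for $CW^\dagger R$ with $r=O(k/\eps^2)$. Two applications of the lemma give $c,r=O(k/\eps)$ if $U$ may also depend on the leading singular vectors of $A$. Our middle factors use no such information.

Truncating $W$ before inverting it is an old device. It has been analyzed by Goreinov et al.\ (1997), Chiu and Demanet (2013), and Park and Nakatsukasa (2024), among others. Their bounds depend on the dimensions of $A$ or on the conditioning of submatrices.

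\subsection{Sparsification Algorithms}\label{sec:prevsparse}

The next lemma extends the barrier method of Batson et al.\ (2012).

\begin{lemma}[Deterministic Sparsification; Cohen, Nelson and Woodruff, 2016]\label{lem:cnw}
Let $\|X\|_2\le1$ and $\|X\|_F^2\le h$, where $h\ge1$, and let $0<\delta<1$. A deterministic polynomial-time algorithm finds a sampling matrix $T$ with $O(h/\delta^2)$ columns such that $\|X^TTT^TX-X^TX\|_2\le\delta$.
\end{lemma}

We use the following lemma only to reduce the running time.

\begin{lemma}[Ridge Leverage Score Sampling; Cohen, Musco and Musco, 2017]\label{lem:cmm}
Fix a constant $0<\delta<1$. Let $X\in\RB^{m\times n}$, let $h\ge1$ be an integer, and put $\mu=\|X-X_h\|_F^2/h$. In time $O(\nnz(X)\log(m+n))+(m+n)\poly(h,\log(m+n))$ one can draw a sampling matrix $T$ with $O(h\log(2h))$ columns such that, with probability at least $0.99$, the matrix $X'=T^TX$ satisfies $\|X'-X'_h\|_F^2\le2h\mu$ and
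\[
\big|\|X'y\|^2-\|Xy\|^2\big|\le\delta\big(\|Xy\|^2+\mu\|y\|^2\big)\qquad\text{for all }y .
\]
\end{lemma}

\section{Main Results}\label{sec:main}

Section~\ref{sec:bound} gives the general error bound. Sections~\ref{sec:cur} and~\ref{sec:nys} apply it to CUR and to the Nystr\"om approximation. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:discussion} discusses the scope of the results.

\subsection{Truncating the Intersection}\label{sec:bound}

We ask the selected columns and rows to preserve lengths up to a multiplicative and an additive error. This is the guarantee of Lemma~\ref{lem:cmm}, strengthened so that one subspace incurs no additive error.

\begin{definition}\label{def:emb}
Let $G\in\RB^{m\times g}$. A sampling matrix $T$ is a \emph{$(\delta,\lambda)$-embedding for $(G,A)$} if, for all $x$, $y$ and $u=Gx+Ay$,
\[
\big|\|T^Tu\|^2-\|u\|^2\big|\le\delta\big(\|u\|^2+\lambda\|y\|^2\big).
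\]
When $G$ is absent, we call $T$ a $(\delta,\lambda)$-embedding for $A$.
\end{definition}

Lemma~\ref{lem:construct} in Appendix~\ref{app:tools} constructs such a matrix with $O((1+g+d_\lambda(A))/\delta^2)$ columns.

\begin{theorem}[The Truncated Intersection Bound]\label{thm:main}
Let $\lambda>0$ and $0<\delta\le1/20$. Let $S$ be a $(\delta,\lambda)$-embedding for $A^T$, and let $T$ be a $(\delta,\lambda)$-embedding for $(C,A)$, where $C=AS$. Then, for every integer $\ell\ge1$,
\begin{align*}
\|A-C(W_\ell)^\dagger R\|_2^2&\le\|A-A_\ell\|_2^2+8\delta\big(\sigma_{\ell+1}^2(A)+\lambda\big),\\
\|A-C(W_\ell)^\dagger R\|_F^2&\le\|A-A_\ell\|_F^2+8\delta\ell\big(\sigma_{\ell+1}^2(A)+\lambda\big).
\end{align*}
\end{theorem}

\begin{remark}
Lemmas~\ref{lem:wz} and~\ref{lem:cp} pay for every direction in $\range(C)$, whereas Theorem~\ref{thm:main} pays for only $\ell$ of them. In exchange it has the term $8\delta\ell\sigma_{\ell+1}^2(A)$, because $W$ may put nearby singular values in the wrong order. For $\ell=k$, making this term small can require $\delta$ of order $\eps$. For $\ell=2k$, the $k$ extra directions lower $\|A-A_\ell\|_F^2$ by at least $k\sigma_{2k+1}^2(A)$, which cancels the term already for a constant $\delta$. The accuracy $\eps$ then enters only through $\lambda$, and the sample sizes are linear in $1/\eps$.
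\end{remark}

\subsection{CUR Matrix Decomposition from the Intersection}\label{sec:cur}

Algorithm~\ref{alg:cur} selects the columns first and then adapts the rows to them.

\begin{algorithm}[t]
\caption{CUR from the Truncated Intersection.}\label{alg:cur}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A\in\RB^{m\times n}$, target rank $k$, accuracy $\eps\in(0,1]$.
\STATE Set $\lambda=\eps\|A-A_k\|_F^2/k$ and $\delta=1/20$.
\STATE Find a $(\delta,\lambda)$-embedding $S$ for $A^T$ by Lemma~\ref{lem:construct}, and set $C=AS$.
\STATE Find a $(\delta,\lambda)$-embedding $T$ for $(C,A)$ by Lemma~\ref{lem:construct}, and set $R=T^TA$ and $W=T^TAS$.
\RETURN $C$, $R$ and $U=(W_{2k})^\dagger$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[CUR from the Intersection]\label{thm:cur}
For every $A\in\RB^{m\times n}$, Algorithm~\ref{alg:cur} selects $c=O(k/\eps)$ columns and $r=O(k/\eps)$ rows in deterministic polynomial time, and
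\[
\|A-C(W_{2k})^\dagger R\|_F^2\le(1+\eps)\|A-A_k\|_F^2 .
\]
The middle factor is computed from $W$ in $O(k^3/\eps^3)$ time. A randomized implementation gives the same conclusions with probability at least $0.98$, in total time
\[
O(\nnz(A)\log(m+n))+(m+n)\poly(k/\eps,\log(m+n)).
\]
\end{theorem}

\begin{remark}\label{rem:slack}
For any fixed $\theta\in(0,1]$, the rank $2k$ can be replaced by $k+\lceil\theta k\rceil$. The constants in $c$ and $r$ then depend on $\theta$.
\end{remark}

The extra rank can be removed entirely if $U$ may use all the selected entries.

\begin{theorem}[Rank-$k$ CUR from the Selected Columns and Rows]\label{thm:rankk}
For every $A\in\RB^{m\times n}$, a deterministic polynomial-time algorithm finds sampling matrices with $c,r=O(k/\eps)$ and an integer $q$ with the following property. Let $C_q=Q\Sigma V^T$ be a compact SVD, and put $Y=V\Sigma^{-1}$. Let $\Pi$ be the orthogonal projector on the leading $\min\{k,q\}$ left singular vectors of $(WY)^\dagger R$. Then $U=Y\Pi(WY)^\dagger$ satisfies
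\[
\rank(U)\le k\qquad\text{and}\qquad\|A-CUR\|_F^2\le(1+\eps)\|A-A_k\|_F^2 .
\]
\end{theorem}

Since Theorem~\ref{thm:main} controls the spectral and Frobenius norms together, it also controls the Schatten norms between them.

\begin{theorem}[CUR in Schatten Norms]\label{thm:schatten}
Let $2\le p<\infty$ and $h=\min\{m,n\}^{1-2/p}(k/\eps)^{2/p}$. With suitable $\delta$ and $\lambda$, Algorithm~\ref{alg:cur} selects $c=O(p^2h)$ columns and $r=O(p^4h)$ rows, and
\[
\|A-C(W_{2k})^\dagger R\|_{S_p}^p\le(1+\eps)\|A-A_k\|_{S_p}^p .
\]
\end{theorem}

\subsection{The Nystr\"om Approximation from the Intersection}\label{sec:nys}

If $A$ is symmetric, the selected rows are also columns. We then invert an off-diagonal block of the selected principal submatrix.

\begin{theorem}[Nystr\"om Approximation from the Intersection]\label{thm:nystrom}
Let $A\in\RB^{m\times m}$ be symmetric, and let $S$, $T$ and $U=(W_{2k})^\dagger$ be as in Theorem~\ref{thm:cur}. Put
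\[
\bar C=A\,[S,\;T],\qquad \bar U=\frac12\begin{bmatrix}0&U\\U^T&0\end{bmatrix}.
\]
Then $\bar C$ consists of $O(k/\eps)$ rescaled columns of $A$, and
\[
\|A-\bar C\bar U\bar C^T\|_F^2\le(1+\eps)\|A-A_k\|_F^2 .
\]
The matrix $\bar U$ is computed from $[S,T]^TA[S,T]$ in $O(k^3/\eps^3)$ time.
\end{theorem}

This model needs the same order of columns as the modified Nystr\"om method, and its middle factor has the cubic cost of the standard one. The matrix $\bar U$ is indefinite in general.

\subsection{Lower Error Bounds}\label{sec:lower}

Call $U$ a \emph{generalized inverse} of $W$ if $WUW=W$. This covers $W^{-1}$, $W^\dagger$ and all weighted pseudoinverses. Our adversarial case for these choices is a large rank-$k$ matrix plus sign noise. A generalized inverse must fit the noise in $W$ exactly, and doing so spreads error over the rest of the matrix.

\begin{theorem}[Lower Bound without Truncation]\label{thm:lower}
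For all integers $s\ge k\ge1$ and every $\eta>0$ there is a square matrix $A$ with the following property. For all sampling matrices with $1\le c,r\le s$ and every generalized inverse $U$ of $W$,
\begin{equation}\label{eq:lower}
\frac{\|A-CUR\|_F^2}{\|A-A_k\|_F^2}\ge1+\frac kc+\frac kr+\frac{(\min\{c,r\}-k)^2}{cr}-\eta .
\end{equation}
In particular, for $\eps\le1/4$ there is a matrix on which relative error $1+\eps$ with a generalized inverse requires $\max\{c,r\}\ge k/(16\eps^2)$.
\end{theorem}

For $c=r$ the right side of \eqref{eq:lower} exceeds $2-\eta$, whatever the sample size. A similar loss is known for Gaussian sketches (Tropp et al., 2017; Epperly and Webber, 2026). Theorem~\ref{thm:lower} shows that selecting columns and rows with full knowledge of $A$ does not avoid it.

The next bound holds for every middle factor. The case $p=2$ is known (Boutsidis et al., 2014), and the proof uses the block diagonal matrix of Wang and Zhang (2013).

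\begin{theorem}[Lower Bound in Schatten Norms]\label{thm:lowerp}
Let $2\le p<\infty$, and let $n\ge2k$ be a multiple of $k$. There is an $n\times n$ SPSD matrix $A$ such that, if $C$ consists of $c$ of its columns and $\|A-CX\|_{S_p}^p\le(1+\eps)\|A-A_k\|_{S_p}^p$ for some $X$, then
\[
c+1\ge\min\Big\{\eps n,\;n^{1-2/p}\Big(\frac{k}{2\eps}\Big)^{2/p}\Big\}.
\]
\end{theorem}

By symmetry the same holds for rows. Thus, for fixed $p$ and large $n$, the sample sizes in Theorems~\ref{thm:cur}, \ref{thm:rankk}, \ref{thm:schatten} and~\ref{thm:nystrom} are optimal up to constant factors.

\subsection{Discussion of the Bounds}\label{sec:discussion}

Our algorithms read all of $A$ in order to select the columns and rows. For general matrices this is unavoidable, since a single unread entry can dominate the error. The scaling factors are part of the output of the selection, as in Drineas et al.\ (2008). We have not optimized the absolute constants, which are much larger than those of Wang and Zhang (2013).

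If $U$ may depend on $C$, the rows can be chosen by looking at $C$ alone. Indeed, $T=I_m$ is a valid embedding in Algorithm~\ref{alg:cur}. Hence the leading $2k$ left singular vectors $Q$ of $C$ satisfy $\|A-QQ^TA\|_F^2\le(1+\eps)\|A-A_k\|_F^2$. Lemma~\ref{lem:cp} with $G=Q$ then selects $O(k/\eps)$ rows and gives expected relative error $(1+\eps)^2$.

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimal number $O(k/\eps)$ of columns and rows is attained by a classical formula for the middle factor, a truncated pseudoinverse of the rescaled intersection. Without truncation, order $k/\eps^2$ is necessary. The same construction has optimal order in the Schatten norms with $2\le p<\infty$ and for symmetric matrices. Our rank-$k$ decomposition uses $C$ and $R$ as well as $W$. We do not know whether $(W_k)^\dagger$ itself can attain relative error $1+\eps$ with $O(k/\eps)$ columns and rows.

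\appendix

\section{Embeddings and Two Auxiliary Bounds}\label{app:tools}

\begin{lemma}[Construction of Embeddings]\label{lem:construct}
Given $G\in\RB^{m\times g}$, $A\in\RB^{m\times n}$, $\lambda\ge0$ and $0<\delta<1$, a $(\delta,\lambda)$-embedding for $(G,A)$ with $O((1+g+d_\lambda(A))/\delta^2)$ columns can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
Let $Q$ be an orthonormal basis of $\range(G)$. Put $B=A-QQ^TA$, $M=(B^TB+\lambda I)^{1/2}$ and $X=[Q,\;BM^\dagger]$. The two blocks of $X$ have orthogonal ranges and norms at most one, so $\|X\|_2\le1$. Since $\sigma_i(B)\le\sigma_i(A)$, we have $\|X\|_F^2\le g+d_\lambda(A)$. Every $u=Gx+Ay$ can be written as $Qz+By=Xw$ with $w=(z,My)$, and then $\|w\|^2=\|u\|^2+\lambda\|y\|^2$. Apply Lemma~\ref{lem:cnw} to $X$.
\end{proof}

By polarization, Definition~\ref{def:emb} implies that, for $u=Gx+Ay$ and $u'=Gx'+Ay'$,
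\begin{equation}\label{eq:polar}
|u^T(TT^T-I)u'|\le\delta\big(\|u\|^2+\lambda\|y\|^2\big)^{1/2}\big(\|u'\|^2+\lambda\|y'\|^2\big)^{1/2}.
\end{equation}
The next lemma is the usual analysis of sampled least squares, carried out in the spectral norm as in Cohen, Nelson and Woodruff (2016).

\begin{lemma}[Least-Squares Error]\label{lem:ls}
Let $T$ be a $(\delta,\lambda)$-embedding for $(G,A)$ with $\delta<1$, and let $Q$ have orthonormal columns in $\range(G)$. Put $Z=Q^TA$ and $B=A-QZ$. Then $T^TQ$ has full column rank, and $E=(T^TQ)^\dagger T^TA-Z$ satisfies
\[
\|E\|_2\le\frac{\delta}{1-\delta}\big(\|B\|_2^2+\lambda\big)^{1/2}.
\]
If $P$ is a matrix with $\range(BP)\subseteq\range(G)$, then also $\|EP\|_2\le\frac{\delta}{1-\delta}\|BP\|_2$.
\end{lemma}

\begin{proof}
Taking $y=0$ in Definition~\ref{def:emb} gives $Q^TTT^TQ\succeq(1-\delta)I$. Since $Q^TB=0$,
\[
E=(T^TQ)^\dagger T^TB=(Q^TTT^TQ)^{-1}Q^T(TT^T-I)B .
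\]
Each vector $By'$ has the form $Gx'+Ay'$, so \eqref{eq:polar} with $y=0$ gives the first bound. For the second, use \eqref{eq:polar} with $y=y'=0$.
\end{proof}

The last tool is a variant of the quadratic residual bounds for eigenvalues (Mathias, 1998).

\begin{lemma}[Eigenvalues of a Nearly Block Diagonal Matrix]\label{lem:ritz}
Let $H=\left[\begin{smallmatrix}H_{11}&H_{21}^T\\H_{21}&H_{22}\end{smallmatrix}\right]$ be positive definite, with $H_{11}$ of order $q$. Suppose $\|H_{22}\|_2\le b$ and $\|H_{21}H_{11}^{-1/2}\|_2\le\gamma\sqrt b$. Then $\sigma_i(H)\le b$ for $i>q$. For $i\le q$ and every $t>0$,
\[
\sigma_i(H)\le\max\big\{\sigma_i(H_{11})+(1+1/t)\gamma^2b,\;(1+t)b\big\}.
\]
\end{lemma}

\begin{proof}
The first claim is Cauchy interlacing. Let $X$ consist of the first $q$ rows of $H^{1/2}$ and $Y$ of the others. Then $XX^T=H_{11}$, $YX^T=H_{21}$, $YY^T=H_{22}$ and $H=X^TX+Y^TY$. The projector $P=X^TH_{11}^{-1}X$ on the row space of $X$ satisfies $\|YP\|_2=\|H_{21}H_{11}^{-1/2}\|_2$. For every $v$,
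\[
\|Yv\|^2\le(1+1/t)\|YPv\|^2+(1+t)\|Y(I-P)v\|^2 .
\]
Hence $H\preceq X^TX+(1+1/t)\gamma^2bP+(1+t)b(I-P)$. The right side has the eigenvalues $\sigma_j(H_{11})+(1+1/t)\gamma^2b$ for $j\le q$, and its other eigenvalues equal $(1+t)b$. The claim follows from the monotonicity of eigenvalues.
\end{proof}

\section{Proofs of the Upper Bounds}

Appending zero rows to $A$ and $T$ changes neither the hypotheses nor the errors. We may therefore assume that $m$ exceeds both $\ell$ and $\rank(A)$. Put
\[
F=\|A-A_k\|_F^2,\qquad H=AA^T+\lambda I,\qquad\tilde H=CC^T+\lambda I .
\]
If $S$ is a $(\delta,\lambda)$-embedding for $A^T$, then for all $z$ and $u$,
\begin{equation}\label{eq:H}
(1-\delta)H\preceq\tilde H\preceq(1+\delta)H,\qquad
|z^T(H-\tilde H)u|\le\delta\,(z^THz)^{1/2}(u^THu)^{1/2}.
\end{equation}
Given an orthogonal matrix $[Q,Q_\perp]$, we write $Z=Q^TA$ and $B=A-QZ$, and we let $H_{11}$, $H_{21}$, $H_{22}$ be the blocks of $H$ in this basis. Thus
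\begin{equation}\label{eq:blocks}
H_{11}=ZZ^T+\lambda I,\qquad Q_\perp H_{21}=BZ^T,\qquad\|H_{22}\|_2=\|B\|_2^2+\lambda .
\end{equation}

\subsection{The Proof of Theorem~\ref{thm:main}}

Let $q=\rank(W_\ell)$ and $\tau=\sigma_{\ell+1}(W)$. Note that $\tau=0$ if $q<\ell$. Let $[V,V_\perp]$ be an orthogonal matrix of right singular vectors of $W$, where $V$ has $q$ columns and $W_\ell=WVV^T$. Put $K=CV$ and $L=CV_\perp$, so that $CC^T=KK^T+LL^T$.

Since $T^TK=WV$ has rank $q$, so does $K$. Let $Q$ be an orthonormal basis of $\range(K)$. Then $C(W_\ell)^\dagger=K(T^TK)^\dagger=Q(T^TQ)^\dagger$. With $E$ as in Lemma~\ref{lem:ls},
\begin{equation}\label{eq:split}
A-C(W_\ell)^\dagger R=B-QE,\qquad Q^TB=0 .
\end{equation}
We bound $B$ by comparing the singular values of $Z$ and $A$ one at a time, in the spirit of the per-vector guarantees of Musco and Musco (2015). Define
\[
b=\frac{\tau^2+\lambda}{(1-\delta)^2},\qquad\kappa=\frac{1-\delta}{1+\delta},\qquad\nu=\sigma_{\ell+1}^2(A)+\lambda ,
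\]
and note that $\kappa^2\ge1-4\delta$.

\paragraph{The diagonal blocks.}
The embedding property of $T$ with $y=0$ gives $(1-\delta)C^TC\preceq W^TW\preceq(1+\delta)C^TC$. Therefore
\[
\|L\|_2^2\le\frac{\tau^2}{1-\delta},\qquad
Q^TKK^TQ\succeq\frac{\tau^2}{1+\delta}I,\qquad
\sigma_{\ell+1}^2(C)\ge\frac{\tau^2}{1+\delta}.
\]
Combining each of these with \eqref{eq:H}, and using $Q_\perp^TK=0$ for the first, we get
\begin{equation}\label{eq:diag}
\|H_{22}\|_2\le b,\qquad H_{11}\succeq\kappa^2bI,\qquad\nu\ge\kappa^2b .
\end{equation}
In particular $b\le\nu+4\delta b$, and so $b\le1.25\,\nu$.

\paragraph{The off-diagonal block.}
We have $K^TTT^TL=(WV)^T(WV_\perp)=0$. Thus $Q^TL=Q^T(I-TT^T)L$, and \eqref{eq:polar} with $y=y'=0$ gives $\|Q^TL\|_2\le\delta\|L\|_2$. Let $u\in\range(Q)$, and let $z\in\range(Q_\perp)$ be a unit vector. Then
\[
|z^T\tilde Hu|=|z^TLL^Tu|\le\delta\|L\|_2^2\|u\|\le\delta(1-\delta)b\,\|u\|\le\delta(1+\delta)\sqrt b\,(u^THu)^{1/2},
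\]
where the last step uses $H_{11}\succeq\kappa^2bI$. By \eqref{eq:H} and \eqref{eq:diag}, also $|z^T(H-\tilde H)u|\le\delta\sqrt b\,(u^THu)^{1/2}$. Adding the two bounds gives
\[
\|H_{21}H_{11}^{-1/2}\|_2\le\gamma\sqrt b,\qquad\gamma=\delta(2+\delta)\le2.05\,\delta .
\]

\paragraph{The singular values of $Z$.}
Apply Lemma~\ref{lem:ritz} with $t=\gamma$. Since $\gamma^2\le4\delta$ and $b\le\sigma_i(H_{11})+4\delta b$, both terms of the maximum are at most $\sigma_i(H_{11})+(\gamma+4\delta)b$. Subtracting $\lambda$ yields
\[
\sigma_i^2(A)\le\sigma_i^2(Z)+6.05\,\delta b\qquad(i\le q).
\]
If $q<i\le\ell$, then $\tau=0$, and the same lemma gives $\sigma_i^2(A)\le b-\lambda=b-(1-\delta)^2b\le2\delta b$. Summing over $i\le\ell$,
\[
\|B\|_F^2=\|A\|_F^2-\|Z\|_F^2\le\|A-A_\ell\|_F^2+6.05\,\delta\ell b .
\]

\paragraph{The total error.}
By Lemma~\ref{lem:ls}, \eqref{eq:blocks} and \eqref{eq:diag}, we have $\|E\|_2^2\le\delta^2b/(1-\delta)^2\le0.06\,\delta b$. The matrix $E$ has at most $\ell$ rows. Hence \eqref{eq:split} gives
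\begin{align*}
\|A-C(W_\ell)^\dagger R\|_F^2&=\|B\|_F^2+\|E\|_F^2\le\|A-A_\ell\|_F^2+6.11\,\delta\ell b,\\
\|A-C(W_\ell)^\dagger R\|_2^2&\le\|B\|_2^2+\|E\|_2^2\le b-\lambda+0.06\,\delta b\le\sigma_{\ell+1}^2(A)+4.06\,\delta b .
\end{align*}
Since $6.11\,b\le8\nu$, both claims follow.\qed

\subsection{The Proof of Theorem~\ref{thm:cur}}

By \eqref{eq:dim}, $d_\lambda(A)\le k+k/\eps$. Lemma~\ref{lem:construct} therefore gives $c=O(k/\eps)$ and $r=O(c+k/\eps)=O(k/\eps)$. Theorem~\ref{thm:main} with $\ell=2k$ and $\delta=1/20$ bounds the squared error by
\[
\|A-A_{2k}\|_F^2+k\sigma_{2k+1}^2(A)+k\lambda\le F+k\lambda=(1+\eps)F .
\]
The middle factor requires one SVD of $W$. For Remark~\ref{rem:slack}, take $\ell=k+\lceil\theta k\rceil$ and $\delta=\theta/20$. Then $8\delta\ell\le\ell-k\le k$, and the same calculation applies.

For the randomized implementation, put $\delta_0=1/240$. Given $X$ and $h$, apply Lemma~\ref{lem:cmm} with accuracy $\delta_0$ to obtain $X'$. Then apply Lemma~\ref{lem:construct} to $X'$ with parameters $\delta_0$ and $\mu'=\|X'-X'_h\|_F^2/h$. As $d_{\mu'}(X')\le2h$, the product of the two sampling matrices has $O(h)$ columns. With probability at least $0.99$ we have $\mu'\le2\mu$, and the product changes each $\|Xy\|^2$ by at most
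\[
\delta_0\big(\|Xy\|^2+\mu\|y\|^2\big)+\delta_0\big(\|X'y\|^2+2\mu\|y\|^2\big)\le4\delta_0\big(\|Xy\|^2+\mu\|y\|^2\big).
\]

To obtain $S$, take $X=A^T$ and $h=\lceil k/\eps\rceil$, so that $\mu\le\lambda$. To obtain $T$, take $X=[\alpha Q_C,\;A]$ and $h=\lceil k/\eps\rceil+c$, where $\alpha=\|A\|_F$ and $Q_C$ is an orthonormal basis of $\range(C)$. Again $\mu\le\lambda$. A vector $u=Cx+Ay$ equals $\alpha Q_Cz+Ay$ with $\alpha\|z\|=\|Cx\|\le\|u\|+\alpha\|y\|$. Since $\lambda\le\alpha^2$, this gives $\lambda\|z\|^2\le2\|u\|^2+2\lambda\|y\|^2$. Thus $T$ is a $(12\delta_0,\lambda)$-embedding for $(C,A)$, and $12\delta_0=1/20$. The probability and the running time follow from the two uses of Lemma~\ref{lem:cmm}.\qed

\subsection{The Proof of Theorem~\ref{thm:rankk}}

We prove the bound with $1+4\eps$; replacing $\eps$ by $\eps/4$ gives the theorem. There are now no extra directions to pay for errors of order $\delta$. We instead match $\lambda$ to $\sigma_k^2(A)$ and show that the errors are of order $\delta^2$.

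\paragraph{The selection.}
Let $\lambda$ be the point of the interval $[\eps F/k,\,F/k]$ nearest to $\sigma_k^2(A)/4$. Then
\begin{equation}\label{eq:cases}
\text{(a)}\;\;\sigma_k^2(A)\ge4\lambda\ \text{ or }\ k\lambda=\eps F,\qquad\qquad
\text{(b)}\;\;\sigma_k^2(A)\le4\lambda\ \text{ or }\ k\lambda=F .
\end{equation}
Define $\delta\in(0,1/20]$ by $\delta^2k\lambda=\eps F/400$. Let $S$ be a $(\delta,\lambda)$-embedding for $A^T$. Let $q$ be the number of indices with $\sigma_i^2(C)\ge\lambda$, and let $Q$ hold the corresponding left singular vectors. Let $T$ be a $(\delta,\lambda)$-embedding for $(G,A)$, where $G=[Q,\;AA^TQ]$. If $q=0$, the matrices with $q$ rows or columns are empty and $U=0$.

In the basis $[Q,Q_\perp]$ the matrix $\tilde H$ is block diagonal. Its first block is at least $2\lambda I$ and its second is at most $2\lambda I$. With $b=2.2\lambda$, \eqref{eq:H} gives
\begin{equation}\label{eq:rk}
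H_{11}\succeq1.9\lambda I,\qquad\|H_{22}\|_2\le b,\qquad\|H_{21}H_{11}^{-1/2}\|_2\le\delta\sqrt b .
\end{equation}
Hence $ZZ^T\succeq0.9\lambda I$. This implies $H_{11}\preceq2.2\,ZZ^T$ and, because $\sigma_i(A)\ge\sigma_i(Z)$, also $q\le3d_\lambda(A)$. Since $1\le k\le F/\lambda$, \eqref{eq:dim} gives $d_\lambda(A)\le2F/\lambda$. By Lemma~\ref{lem:construct}, both $c$ and $r$ are $O(F/(\lambda\delta^2))=O(k/\eps)$.

We have $CY=Q$ and $WY=T^TQ$. So $CUR=Q\Pi\hat Z$, where $\hat Z=(T^TQ)^\dagger R=Z+E$, and
\begin{equation}\label{eq:three}
\|A-CUR\|_F^2=\|B\|_F^2+\|(I-\Pi)Z\|_F^2+\|\Pi E\|_F^2 .
\end{equation}

\paragraph{The range of $Q$ contains a good rank-$k$ approximation.}
Apply Lemma~\ref{lem:ritz} to \eqref{eq:rk} with $t=1$. If $\sigma_i^2(A)>3.4\lambda$, then $\sigma_i(H)>2b$, so $i\le q$ and $\sigma_i^2(A)-\sigma_i^2(Z)\le4.4\,\delta^2\lambda\le\eps F/k$. If $\sigma_i^2(A)\le3.4\lambda$ for some $i\le k$, then (a) in \eqref{eq:cases} gives $\lambda=\eps F/k$, so $\sigma_i^2(A)\le3.4\,\eps F/k$. Summing over $i\le k$,
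\begin{equation}\label{eq:goodspan}
\|B\|_F^2+\|Z-Z_k\|_F^2=\|A\|_F^2-\|Z_k\|_F^2\le(1+3.4\,\eps)F .
\end{equation}

\paragraph{The error $E$ is of second order on the row space of $Z$.}
Let $P=Z^T(ZZ^T)^{-1}Z$. The columns of $BZ^T=(I-QQ^T)AA^TQ$ lie in $\range(G)$, and hence so do those of $BP$. By \eqref{eq:blocks} and \eqref{eq:rk},
\[
\|BP\|_2=\|H_{21}(ZZ^T)^{-1/2}\|_2\le\sqrt{2.2}\,\delta\sqrt b=2.2\,\delta\sqrt\lambda .
\]
The two bounds of Lemma~\ref{lem:ls} now give
\begin{equation}\label{eq:E}
\|E\|_2^2\le3\delta^2\lambda,\qquad\|EP\|_2\le3\delta^2\sqrt\lambda .
\end{equation}

\paragraph{The projector $\Pi$ is nearly optimal for $Z$.}
Put $\eta=3\delta^2k\lambda$ and $X=\hat ZP=Z+EP$. Then $\hat Z\hat Z^T=XX^T+E(I-P)E^T$, so
\[
\|\Pi X\|_F^2\ge\|\Pi\hat Z\|_F^2-\eta=\|\hat Z_k\|_F^2-\eta\ge\|X_k\|_F^2-\eta .
\]
It follows that $\|X-\Pi X\|_F^2\le\|X-X_k\|_F^2+\eta\le\|X-Z_k\|_F^2+\eta$. In terms of $N=Z-Z_k$ and $D=\Pi X-Z_k$, this reads
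\begin{equation}\label{eq:D}
\|D\|_F^2\le2\langle N,D\rangle+2\langle EP,D\rangle+\eta .
\end{equation}
By (b) in \eqref{eq:cases}, $\|N_{2k}\|_F^2\le\min\{F,\,2k\sigma_k^2(A)\}\le8k\lambda$. As $\rank(D)\le2k$, von Neumann's trace inequality and \eqref{eq:E} give
\[
|\langle N,D\rangle|\le\sqrt{8k\lambda}\,\|D\|_F,\qquad
|\langle EP,D\rangle|\le4.25\,\delta^2\sqrt{k\lambda}\,\|D\|_F .
\]
Inserting these in \eqref{eq:D} yields $\|D\|_F\le2(\sqrt8+4.25\,\delta^2)\sqrt{k\lambda}+\sqrt\eta\le6\sqrt{k\lambda}$. Using \eqref{eq:D} once more,
\[
\|(I-\Pi)Z\|_F^2\le\|Z-\Pi X\|_F^2=\|N-D\|_F^2\le\|N\|_F^2+2\langle EP,D\rangle+\eta\le\|N\|_F^2+54\,\delta^2k\lambda .
\]
Finally, $\|\Pi E\|_F^2\le\eta$. By \eqref{eq:three} and \eqref{eq:goodspan},
\[
\|A-CUR\|_F^2\le(1+3.4\,\eps)F+57\,\delta^2k\lambda\le(1+4\eps)F .
\]
This proves the theorem.\qed

\subsection{The Proof of Theorem~\ref{thm:schatten}}

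Take $\delta=1/(32p)$, and define $\lambda$ by $k\lambda^{p/2}=\eps\|A-A_k\|_{S_p}^p$. H\"older's inequality gives $F\le\min\{m,n\}^{1-2/p}\|A-A_k\|_{S_p}^2=h\lambda$. Also $k\le h$. So $d_\lambda(A)\le2h$, and Lemma~\ref{lem:construct} gives the stated sizes.

Let $\Delta=A-C(W_{2k})^\dagger R$ and $\omega=\max\{\sigma_{2k+1}^2(A),\lambda\}$. Theorem~\ref{thm:main} gives
\[
\|\Delta\|_2^2\le\Big(1+\frac1{2p}\Big)\omega,\qquad
\sum_i\big(\sigma_i^2(\Delta)-\sigma_{2k+i}^2(A)\big)\le\frac{k\omega}p .
\]
Every term of the sum is nonnegative by Weyl's inequality, because $A-\Delta$ has rank at most $2k$. For $x\ge y\ge0$ we have $x^{p/2}-y^{p/2}\le\frac p2x^{p/2-1}(x-y)$. Hence
\[
\|\Delta\|_{S_p}^p-\|A-A_{2k}\|_{S_p}^p\le\frac p2\,e^{1/4}\omega^{p/2-1}\cdot\frac{k\omega}p\le k\omega^{p/2}\le k\sigma_{2k+1}^p(A)+k\lambda^{p/2}.
\]
The theorem follows, since $\|A-A_{2k}\|_{S_p}^p+k\sigma_{2k+1}^p(A)\le\|A-A_k\|_{S_p}^p$.\qed

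\subsection{The Proof of Theorem~\ref{thm:nystrom}}

Since $A$ is symmetric, $\bar C=[C,\;R^T]$. Thus $A-\bar C\bar U\bar C^T=(\Delta+\Delta^T)/2$, where $\Delta=A-CUR$. Its Frobenius norm is at most $\|\Delta\|_F$, and Theorem~\ref{thm:cur} applies. The matrix $W=T^TAS$ is a block of $[S,T]^TA[S,T]$.\qed

\section{Proofs of the Lower Error Bounds}

\subsection{Construction of the Adversarial Case}

Fix $k$ and $s$, and let $n\to\infty$ through multiples of $k$. Let the columns of $Y\in\{0,1\}^{n\times k}$ be the indicator vectors of $k$ disjoint sets of size $n/k$.

Draw an $n\times n$ matrix of independent random signs. Consider the inner products between two of its distinct columns, between two of its distinct rows, and between one of its columns or rows and a column of $Y$. There are $O(n^2)$ of them. By Hoeffding's inequality, each exceeds $n^{2/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. For large $n$ we can therefore fix a sign matrix for which none does.

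Move each entry towards zero by at most $1/n$ to obtain a matrix $N$ such that every square submatrix of
\[
A=nYY^T+N
\]
is nonsingular. This is possible because each minor of $A$ is a nonzero polynomial in the entries of $N$. The inner products above change by at most $2$. So Gershgorin's theorem, applied to $N^TN$, gives $\|N\|_2=o(n)$. Moreover,
\[
|N_{ij}|\le1,\qquad\|N\|_F^2=(1-o(1))n^2,\qquad0<\|A-A_k\|_F^2\le n^2 .
\]

\subsection{The Proof of Theorem~\ref{thm:lower}}

All asymptotic terms below are uniform over the selection and over $U$. The scaling factors can be absorbed into $U$, which then becomes a generalized inverse of the unscaled intersection. So let $C$ and $R$ be unscaled, with index sets $\mathcal J$ and $\mathcal I$. Let $Y_{\mathcal J}$ and $Y_{\mathcal I}$ be the corresponding rows of $Y$. Then
\[
C=nYY_{\mathcal J}^T+N_C,\qquad R=nY_{\mathcal I}Y^T+N_R,\qquad W=nY_{\mathcal I}Y_{\mathcal J}^T+N_W,
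\]
where $N_C$, $N_R$ and $N_W$ are submatrices of $N$. With $\Gamma=nY_{\mathcal J}^TUY_{\mathcal I}$, we have $A-CUR=N-D$, where
\[
D=[Y,\;N_C]\begin{bmatrix}n(\Gamma-I_k)&nY_{\mathcal J}^TU\\nUY_{\mathcal I}&U\end{bmatrix}\begin{bmatrix}Y^T\\N_R\end{bmatrix}.
\]

The right side of \eqref{eq:lower} is bounded in terms of $k$ and $s$. We may thus assume $\|D\|_F=O(n)$, since otherwise \eqref{eq:lower} follows from the triangle inequality. As $\rank(D)\le k+s$, we get $|\langle N,D\rangle|\le\sqrt{k+s}\,\|N\|_2\|D\|_F=o(n^2)$. The left side of \eqref{eq:lower} is therefore at least $1+\|D\|_F^2/n^2-o(1)$.

The Gram matrices of $[\sqrt{k/n}\,Y,\;N_C/\sqrt n]$ and $[\sqrt{k/n}\,Y,\;N_R^T/\sqrt n]$ have bounded order and equal $I+o(1)$. Hence
\begin{equation}\label{eq:four}
\frac{\|D\|_F^2}{n^2}=(1+o(1))\Big(\frac{n^2\|\Gamma-I_k\|_F^2}{k^2}+\frac{\|nUY_{\mathcal I}\|_F^2}k+\frac{\|nY_{\mathcal J}^TU\|_F^2}k+\|U\|_F^2\Big).
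\end{equation}
The first term is bounded, so $\tr\Gamma=k+o(1)$. Since $\|Y_{\mathcal J}\|_F^2=c$ and $\|Y_{\mathcal I}\|_F^2=r$, the Cauchy--Schwarz inequality gives
\[
\tr\Gamma\le\sqrt c\,\|nUY_{\mathcal I}\|_F,\qquad\tr\Gamma\le\sqrt r\,\|nY_{\mathcal J}^TU\|_F .
\]
The second and third terms of \eqref{eq:four} are thus at least $k/c-o(1)$ and $k/r-o(1)$.

Because $WUW=W$, the matrix $UW$ is idempotent and has the same rank as $W$, namely $\min\{c,r\}$. Therefore
\[
\min\{c,r\}=\tr(UW)=\tr\Gamma+\tr(UN_W),\qquad|\tr(UN_W)|\le\sqrt{cr}\,\|U\|_F .
\]
So the last term of \eqref{eq:four} is at least $(\min\{c,r\}-k)^2/(cr)-o(1)$. This proves \eqref{eq:lower} for large $n$.

For the final claim, take $\eta=\eps$ and $s=\lceil k/\eps^2\rceil$. There is nothing to prove if $\max\{c,r\}>s$, so suppose by symmetry that $c\le r\le s$. Relative error $1+\eps$ forces $k/c\le2\eps\le1/2$ and $(c-k)^2/(cr)\le2\eps$. Then $c/(4r)\le2\eps$, and $r\ge c/(8\eps)\ge k/(16\eps^2)$.\qed

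\subsection{The Proof of Theorem~\ref{thm:lowerp}}

Let $s=n/k$, and let $A$ be block diagonal with $k$ blocks $I_s+k\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector. Then $\|A-A_k\|_{S_p}^p=n-k$. The blocks of $A^TA$ are $I_s+\beta\mathbf 1\mathbf 1^T$ with $\beta=2k+k^2s\ge k$.

For every $X$ we have $\|A-CX\|_{S_p}\ge\|A-CC^\dagger A\|_{S_p}$. The nonzero squared singular values of $A-CC^\dagger A$ are the eigenvalues of the Schur complement of the selected indices in $A^TA$. If $c_j$ columns come from block $j$, that block of the Schur complement is $I_{s-c_j}+\mathbf 1\mathbf 1^T/(c_j+1/\beta)$. By convexity,
\[
\|A-CX\|_{S_p}^p\ge\sum_{j=1}^k\bigg[s-c_j-1+\Big(\frac{s+1/\beta}{c_j+1/\beta}\Big)^{p/2}\bigg]\ge n-k-c+k\Big(\frac n{c+1}\Big)^{p/2}.
\]
If this is at most $(1+\eps)(n-k)$ and $c\le\eps n$, then $k(n/(c+1))^{p/2}\le2\eps n$. Rearranging gives the claim.\qed

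\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.

C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 2014.

C.~Boutsidis and D.~P. Woodruff. Optimal CUR matrix decompositions. \emph{SIAM J. Comput.}, 2017.

X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.

J.~Chiu and L.~Demanet. Sublinear randomized algorithms for skeleton decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2013.

M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.

M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.

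F.~de Hoog and M.~Hegland. Determinant-based error bounds for CUR matrix approximation: oversampling and volume sampling. arXiv:2512.15102, 2025.

A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.

P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2008.

E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 1997.

V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{SODA}, 2012.

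R.~Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. \emph{SIAM J. Matrix Anal. Appl.}, 1998.

C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.

T.~Park and Y.~Nakatsukasa. Accuracy and stability of CUR decompositions with oversampling. arXiv:2405.06375, 2024.

J.~A. Tropp, A.~Yurtsever, M.~Udell, and V.~Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM J. Matrix Anal. Appl.}, 2017.

S.~Wang, L.~Luo, and Z.~Zhang. SPSD matrix approximation vis column selection: theories, algorithms, and extensions. \emph{J. Mach. Learn. Res.}, 2016.

S.~Wang and Z.~Zhang. Improving CUR matrix decomposition and the Nystr\"om approximation via adaptive sampling. \emph{J. Mach. Learn. Res.}, 2013.

S.~Wang, Z.~Zhang, and T.~Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. \emph{J. Mach. Learn. Res.}, 2016.

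N.~L. Zamarashkin and A.~I. Osinsky. On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm. \emph{Doklady Mathematics}, 2018.

\endgroup
\end{document}
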